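# Exact Nested Logit Assortment Optimization with Polynomially Many Nest Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider assortment optimization under the nested logit model with within-nest no-purchase options, rational preference weights and revenues, and arbitrary positive real dissimilarity parameters. Fractional programming reduces this problem to a sequence of single-nest subproblems. The usual bound on the length of that sequence fails, because distinct expected revenues can be arbitrarily close. We prove instead that the optimality gaps occupy few orders of magnitude.

Suppose there are $m$ nests, each with its own arbitrary constraints, and the scaled nest totals are at most $H$. We find an exactly optimal assortment with $O(m\log^7H)$ nest subproblems and as many further operations of exact real arithmetic. This bound is independent of the dissimilarity parameters. When these parameters are polynomially bounded, we show that Dinkelbach's original method also terminates after polynomially many iterations, even with a cardinality limit across nests. For a fixed number of nests, the same holds under arbitrary constraints. This last result follows from a general theorem: a signomial with a fixed number of variables and terms, arbitrary real coefficients and bounded real exponents takes only polylogarithmically many orders of magnitude on an integer box.

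**Keywords:** combinatorial optimization, assortment optimization, nested logit, fractional programming, signomials.

## 1. Introduction

In assortment optimization, a firm decides which products to offer to customers who substitute between them. Under the Nested Logit (NL) model, products are grouped into nests, and the attractiveness of a nest is a power of the total weight offered in it. The exponent is called the dissimilarity parameter. The problem becomes NP-hard when exponents may exceed one or customers may leave a nest without buying [7].

Alfandari, Hassanzadeh and Ljubić [1] solve the general problem by a parametric search whose subproblem separates by nest. Their branch-and-bound algorithm handles nests with thousands of products. This paper asks how many nest subproblems are needed to reach exact optimality.

### 1.1. Problem definition

There are $m$ nests with $n$ products each. Product $k$ of nest $i$ has weight $v_{ik}\ge0$ and revenue $r_{ik}\ge0$. The no-purchase weights are $v_{i0}\ge0$ inside nest $i$ and $V_0>0$ outside the nests. These data are rational. The dissimilarity parameters $\gamma_i>0$ are real, and we put $\Gamma=\max\{1,\gamma_1,\dots,\gamma_m\}$.

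The assortment $S_i$ of nest $i$ belongs to an arbitrary nonempty collection $\mathcal C_i$. Constraints linking different nests are added in Section 4.

Let $q$ be a common denominator of all $v_{i0}$, $v_{ik}$ and $r_{ik}v_{ik}$, and define the integers

$$V(S_i)=q\Big(v_{i0}+\sum_{k\in S_i}v_{ik}\Big),\qquad W(S_i)=q\sum_{k\in S_i}r_{ik}v_{ik}.$$

Let $H\ge2$ be an integer bounding these totals and $1/V_0$. We can take $\log H$ at most linear in the encoding length of the rational data. Throughout, $\log$ has base two.

With $\omega_i=q^{-\gamma_i}$, the Assortment Optimization Problem under the Nested Logit model (AOPNL) is

$$Z=\max_{S}\frac{N(S)}{D(S)},\qquad N(S)=\sum_i\omega_iV(S_i)^{\gamma_i-1}W(S_i),\qquad D(S)=V_0+\sum_i\omega_iV(S_i)^{\gamma_i}.\tag{1}$$

A nest with $V(S_i)=0$ contributes nothing to either sum. Note that $0\le Z\le H$.

### 1.2. Motivation and main contribution

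For a linear ratio with integer data, distinct objective values differ within polynomially many bits. A search that converges geometrically is therefore exact after polynomially many steps.

No such separation is available for (1). When every $\gamma_i$ equals $1/2$, comparing the revenue of an assortment with a rational number means finding the sign of a sum of square roots. A polynomial precision bound for that task is a long-standing open problem [10]. When the exponents vary over the reals, distinct revenues can be arbitrarily close while $m$ and $H$ stay fixed.

We replace separation by a weaker property that can be proved. Optimality gaps may be extremely small, but they fall into few of the intervals $[2^j,2^{j+1})$. This gives three results.

1. **Constraints within nests (Theorem 1).** An optimal assortment can be found with $O(m\log^7H)$ nest subproblems and as many further operations, for all real $\gamma_i>0$. Thus each nest is solved only polylogarithmically many times on average.
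2. **A cardinality limit across nests (Theorem 2).** Dinkelbach's unmodified method reaches the exact optimum in a number of iterations polynomial in $m$, $n$, $\Gamma$ and $\log H$.
3. **Signomial ratios (Theorem 3).** For signomials with a fixed number of variables and terms, Dinkelbach's method is exact after a number of iterations polynomial in $\log H$ and the largest absolute exponent. The feasible set may be any set of integer points with coordinates in $[0,H]$. This covers the AOPNL with a fixed number of nests and arbitrary constraints.

Proposition 4 shows that the bound of Theorem 1 holds neither for the bisection of [1] nor for Dinkelbach's method.

We count arithmetic operations, comparisons and powers of real numbers at unit cost. The nest subproblem remains NP-hard, and we make no claim about the bit cost of exact comparisons.

### 1.3. Related literature

Davis et al. [7] identified the tractable case $\gamma_i\le1$, $v_{i0}=0$. Gallego and Topaloglu [13] and Feldman and Topaloglu [12] extended it to cardinality limits within and across nests. These exact methods rely on polynomially many candidate assortments per nest. For the general capacitated model, Segev [19] gave a fully polynomial-time approximation scheme. The method of [1] stops when a numerical tolerance is met, or when both ends of its search interval give the same assortment.

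For linear 0–1 ratios, Radzik [18] proved that Dinkelbach's method [8] takes a strongly polynomial number of iterations. Wang et al. [20] improved his bound, and Dadush et al. [6] improved it further with a look-ahead step. Yang and Xia [21] adapted that step to quadratic ratios. These analyses use a lemma, credited to Goemans in [18], on integer combinations of few real numbers. The lemma does not apply to (1), where the numbers $V(S_i)^{\gamma_i}$ can span a rational vector space of exponential dimension. To our knowledge, no polynomial bound for exact termination was known for the general AOPNL.

**Table 1: Parametric methods for the general AOPNL**

| Method | Constraints | Bound for exact termination |
|---|---|---|
| Bisection [1], zero tolerance | None | No bound in $m,n,\Gamma,H$ (Proposition 4) |
| Algorithm 2 | Arbitrary within nests | $O(m\log^7H)$ nest subproblems |
| Dinkelbach | Also a joint cardinality limit | $\mathrm{poly}(m,n,\Gamma,\log H)$ iterations |
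| Dinkelbach, $m$ fixed | Arbitrary | $\mathrm{poly}(\Gamma,\log H)$ iterations |

Our proofs borrow from the counting of rational points on transcendental sets, developed by Bombieri and Pila [5], Pila and Wilkie [17], and Binyamini et al. [3]. Habegger [14] counts points near such sets. We count the orders of magnitude of the errors, which stay few even when exponentially many points are extremely close to the set.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 treats Dinkelbach's method and constraints across nests, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Fractional programming approach

### 2.1. Problem reformulation

Associate with $S_i\in\mathcal C_i$ the line

$$\ell_{S_i}(\lambda)=\omega_iV(S_i)^{\gamma_i-1}\big(W(S_i)-\lambda V(S_i)\big),$$

which is the zero line if $V(S_i)=0$. As observed in [1],

$$F(\lambda):=\max_S\{N(S)-\lambda D(S)\}=-\lambda V_0+\sum_if_i(\lambda),\qquad f_i(\lambda)=\max_{S_i\in\mathcal C_i}\ell_{S_i}(\lambda).\tag{2}$$

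Each $f_i$ is convex. The function $F$ is strictly decreasing with root $Z$, and every maximizer in (2) at $\lambda=Z$ is optimal for (1).

A *nest subproblem* takes $(i,\lambda)$ and returns a maximizer for $f_i(\lambda)$, with its totals $V$ and $W$. Ties are broken by any fixed rule. We access $\mathcal C_i$ in no other way.

### 2.2. Algorithmic details

After an initial bisection, each nest runs its own search for an interval that contains $Z$ and on which $f_i$ is affine. The search combines the line intersections of Eisner and Severance [11] with a look-ahead step in the spirit of [6]. We drop the index $i$.

**Algorithm 1: Search in one nest**

*Data:* an interval $[a,a']$ containing $Z$.

1. Let $\ell$ and $\ell'$ be the lines returned at $a$ and $a'$. Put $\delta=\operatorname{slope}(\ell')-\operatorname{slope}(\ell)\ge0$. If $\delta=0$, *settle* with $\ell$ and stop.
2. Let $\beta\in[a,a']$ be the point where the lines meet. Solve the subproblem at $\beta$, and put $h=f(\beta)-\ell(\beta)$ and $w=2h/\delta$.
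3. Request comparisons of $Z$ with $\beta-w$, $\beta$ and $\beta+w$, one at a time. These points cut $[a,a']$ into at most four closed pieces. Replace $[a,a']$ by the piece containing $Z$.
4. If $h>0$, return to Step 1. Otherwise, settle with $\ell$ if $Z<\beta$ and with $\ell'$ if $Z>\beta$.

When a nest settles, its line supports $f$ at both ends of the current interval. By convexity, the line equals $f$ on that interval.

The comparisons are answered in batches by Megiddo's median technique [16]. If a comparison is found to be an equality, the whole computation ends.

**Algorithm 2: Parametric search for the AOPNL**

1. Bisect $[0,H]$ using the sign of $F$, until the interval $I\ni Z$ has length at most $1/(4H^2)$.
2. Start Algorithm 1 on $I$ in every nest. Run each copy until it settles or requests a comparison. Maintain the sum of the settled lines, and the intersection $I'$ of $I$ with the intervals of the settled nests.
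3. While some nest is unsettled, let $\mu$ be a median of the pending comparison points.
   - If $\mu\notin I'$, its position relative to $Z$ is known.
   - Otherwise, compute $F(\mu)$ by solving only the unsettled nests. If $F(\mu)=0$, return the resulting assortment.
   - Answer every pending comparison implied by the position of $\mu$, and resume those copies.
4. Return the assortments of the settled lines.

**Theorem 1.** *For rational weights and revenues, arbitrary real $\gamma_i>0$ and arbitrary collections $\mathcal C_i$, Algorithm 2 returns an optimal solution of (1). It solves $O(m\log^7H)$ nest subproblems and performs $O(m\log^7H)$ further operations of exact real arithmetic. The implied constants are absolute.*

The proof is given in Section 3.3.

## 3. Subproblem analysis

### 3.1. Scales

The *scale* of a real number $y\ne0$ is $\lfloor\log|y|\rfloor$. For a finite set $A\subset\mathbb R$, let $\operatorname{sc}(A)$ be the number of distinct scales of its nonzero elements.

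**Proposition 1.**

*i) The set of products, and the set of quotients, of elements of $A$ and $B$ each have at most $2\operatorname{sc}(A)\operatorname{sc}(B)$ scales.*

*ii) If $A_1,\dots,A_p\subset[0,\infty)$, then $\operatorname{sc}(A_1+\dots+A_p)\le(2+\log p)\sum_j\operatorname{sc}(A_j)$.*

*iii) If all distances between distinct elements of $A$ lie in $[\sigma,K\sigma]$, with $\sigma>0$ and $K\ge1$, then $\operatorname{sc}(A)=O(\log 2K)$.*

*iv) The integer combinations of $p$ given real numbers, with coefficients of absolute value at most $K\ge1$, have $O(p\log(2pK))$ scales.*

*Proof.* For i), the scales of two numbers leave two possibilities for the scale of their product, and two for their quotient. For ii), a sum lies between its largest term and $p$ times that term.

For iii), at most two elements have absolute value below $\sigma$. If some element has absolute value at most $2K\sigma$, then all have absolute value at most $3K\sigma$. Otherwise, all absolute values are within a factor $3/2$ of each other.

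Part iv) is Goemans' lemma [18] with larger coefficients. Take one element from every second occupied scale, and let $L$ be their number. In absolute value, each exceeds twice the next smaller one, so their $2^L$ subset sums are distinct. Hence $2^L\le(2LK+1)^p$, which gives the bound. □

### 3.2. Optimality gaps within a nest

The next proposition takes the place of a separation bound. It makes no arithmetic assumption on $\gamma$, $\lambda$ or $c$.

**Proposition 2.** *Let $b\ge\max\{2,\log H\}$, $\gamma>0$, $\lambda\in[0,H]$ and $c\in\mathbb R$. Suppose $1\le\underline V\le\overline V\le H$ and $(\overline V/\underline V)^\gamma\le2^b$. As $(V,W)$ ranges over the integer points of $[\underline V,\overline V]\times[0,H]$, the numbers*

$$c-V^{\gamma-1}(W-\lambda V)$$

*have $O(b^7)$ scales. The implied constant is absolute.*

*Proof.* See Appendix A. □

The initial bisection lets us take $b=O(\log H)$, however large $\gamma$ is.

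**Proposition 3.** *Fix a nest, and let $\mathcal L$ be the set of lines that its subproblem returns at points of the interval $I$ of Algorithm 2. The differences between slopes of lines in $\mathcal L$ have $O(\log H)$ scales. The gaps $f(Z)-\ell(Z)$, for $\ell\in\mathcal L$, have $O(\log^7H)$ scales.*

*Proof.* Distinct fractions $W/V$ differ by at least $H^{-2}$. So at most one of them, say $\rho$, lies within $1/(4H^2)$ of $I$. Call a line *exceptional* if it is zero or has $W/V=\rho$, and *ordinary* otherwise.

At most three exceptional lines belong to $\mathcal L$. This is clear if $\rho$ does not exist. Otherwise they all pass through $(\rho,0)$. Only the steepest can be returned to the left of $\rho$, only the flattest to the right, and only one at $\rho$.

An ordinary line satisfies

$$\frac{\omega V^\gamma}{4H^2}\le|\ell(\lambda)|\le H\omega V^\gamma\qquad(\lambda\in I).$$

Any two lines of $\mathcal L$ meet in $I$, since each is maximal somewhere in $I$. The values $V^\gamma$ of the ordinary lines in $\mathcal L$ are therefore within a factor $4H^3$ of each other. Proposition 2, with $b=\log(4H^3)$, $\lambda=Z$ and $c=f(Z)/\omega$, gives the bound on gaps.

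On the range of these values of $V$, the derivative of $V^\gamma$ varies by a factor at most $4H^3$. Hence the distances between distinct ordinary slopes lie in an interval $[\sigma,4H^4\sigma]$ and have $O(\log H)$ scales. By Proposition 1 iii), so do the differences between the ordinary slopes and each exceptional slope. The exceptional slopes have at most three mutual distances. □

### 3.3. Proof of Theorem 1

Consider one copy of Algorithm 1. Its intervals are nested, so $\delta$ never increases. The convex function $f-\ell$ equals $0$ at $a$ and $\delta(a'-\beta)$ at $a'$. Therefore

$$h\le\delta\,\frac{(\beta-a)(a'-\beta)}{a'-a}\le\frac{\delta(a'-a)}4.\tag{3}$$

Take a completed pass with $h>0$. We assume $Z>\beta$. The case $Z<\beta$ is symmetric, with $\ell$ and $\ell'$ exchanged.

*Case 1: $Z>\beta+w$.* Let $\ell''$ be the line returned at $\beta+w$. The difference $\ell''-\ell'$ is at most $h$ at $\beta$ and is nonnegative at $\beta+w$. The next slope difference is thus at most $h/w=\delta/2$. Different passes of this kind have values of $\delta$ in different scales, so there are $O(\log H)$ of them by Proposition 3.

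*Case 2: $\beta<Z<\beta+w$.* On $[a,a']$, the slope of $f-\ell$ lies between $0$ and $\delta$. Hence

$$h\le f(Z)-\ell(Z)\le h+\delta w=3h.$$

The new interval has length at most $w$. By (3), every later value of $h$ is at most $\delta w/4=h/2$. Each scale of the gaps therefore accounts for at most three passes of this kind. By Proposition 3, there are $O(\log^7H)$ of them.

Each copy thus uses $O(\log^7H)$ subproblems, operations and comparison requests.

A round of Step 3 of Algorithm 2 with $u$ unsettled nests costs at most $u$ further subproblems. With linear-time median selection, it costs $O(u)$ further operations. Unless it ends the computation, it answers at least $u/2$ requests. All rounds together therefore cost $O(m\log^7H)$, and the initial bisection costs $O(m\log H)$.

At either exit, the returned assortment is a maximizer in (2) at $\lambda=Z$, so it is optimal. □

## 4. Dinkelbach's method and constraints across nests

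Dinkelbach's method maximizes $N/D$ over a finite set on which $D>0$. It starts from any feasible $x_0$. At iteration $t\ge1$, it sets $\lambda_t=N(x_{t-1})/D(x_{t-1})$ and finds a maximizer $x_t$ of $N-\lambda_tD$.

Let $h_t\ge0$ be that maximum and let $g_t=D(x_t)$. The method stops, with an optimal solution, when $h_t=0$. If $h_t>0$, then $\lambda_{t+1}-\lambda_t=h_t/g_t$, and so

$$h_t\ge N(x_{t+1})-\lambda_tg_{t+1}=h_{t+1}+g_{t+1}h_t/g_t.$$

This is Radzik's inequality [18]. It shows that $h_t$ and $g_t$ are nonincreasing and that

$$h_{t+1}g_{t+1}\le h_tg_t/4.\tag{4}$$

### 4.1. Cardinality and capacity limits

Suppose that each $\mathcal C_i$ is partitioned into at most $T$ *types*, and that feasibility depends only on the vector of types selected. A joint cardinality limit has $T=n+1$. A joint capacity $B$ with nonnegative integer product sizes has $T=B+1$. In both cases, one iteration consists of at most $mT$ nest subproblems and a knapsack recursion over the nests.

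**Theorem 2.** *Consider (1) with constraints of this form, and put $L=\Gamma\log H+\log(2mT)$. From any feasible starting point, Dinkelbach's method terminates with an optimal assortment after $O(mTL^9)$ iterations.*

*Proof.* Let $E(S)=ZD(S)-N(S)$, which is nonnegative for feasible $S$. Let $c_{i\tau}$ be the maximum of $\ell_{S_i}(Z)$ over the assortments of type $\tau$ in nest $i$. If a feasible $S$ has types $\tau_1,\dots,\tau_m$, then

$$E(S)=\Big[ZV_0-\sum_ic_{i\tau_i}\Big]+\sum_i\big[c_{i\tau_i}-\ell_{S_i}(Z)\big].$$

The first bracket is the value of $E$ at a feasible assortment with the same types. So all $m+1$ brackets are nonnegative.

By Proposition 1 iv), the first bracket has $O(mT\log(2mT))$ scales. By Proposition 2 with $b=L$, each other bracket has $O(TL^7)$ scales; the case $V(S_i)=0$ adds at most $T$ values. Proposition 1 ii) shows that $E$ has $O(mTL^8)$ scales.

Let $D_{\min}$ and $D_{\max}$ be the extreme feasible denominators. Their ratio $\kappa=D_{\max}/D_{\min}$ is at most $1+mH^{\Gamma+1}$. At every iteration before the last,

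$$E(x_{t-1})=g_{t-1}(Z-\lambda_t)>0,\qquad D_{\min}(Z-\lambda_t)\le h_t\le D_{\max}(Z-\lambda_t).$$

Thus $h_tg_t/E(x_{t-1})$ lies in a fixed interval whose endpoints have ratio $\kappa^3$. By (4), each scale of $E$ accounts for $O(\log2\kappa)=O(L)$ iterations. □

### 4.2. Arbitrary constraints

Under arbitrary constraints, the contributions of different nests can cancel. We then need a version of Proposition 2 in several variables.

A *signomial* with $J$ terms in $p$ variables is a function

$$G(z)=\sum_{j=1}^Jc_jz^{\alpha_j},\qquad z^{\alpha}=z_1^{\alpha_1}\cdots z_p^{\alpha_p},$$

with real coefficients and real exponent vectors. We set $0^0=1$ and $0^a=0$ for $a\ne0$.

**Theorem 3.** *For all $p$ and $J$ there is a constant $C$ with the following properties. Let $H\ge2$ and $\Gamma\ge1$. Consider signomials with at most $J$ terms in $p$ variables, arbitrary real coefficients and exponents in $[-\Gamma,\Gamma]$.*

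*i) Every such signomial has at most $(2\Gamma\log H)^C$ scales on $\{0,\dots,H\}^p$.*

*ii) Let $N$ and $D$ be two such signomials, and let $X\subseteq\{0,\dots,H\}^p$ be any nonempty set on which $D>0$. Dinkelbach's method maximizes $N/D$ over $X$ exactly in at most $(2\Gamma\log H)^C$ iterations.*

*Proof.* Part i) is proved in Appendix B. For ii), as in the linear theory [18, 20], consider

$$A_t=h_{t+1}g_t=N(x_{t+1})D(x_t)-N(x_t)D(x_{t+1}).$$

These numbers are values of one signomial with at most $2J^2$ terms in $2p$ variables, and they are positive as long as $h_{t+1}>0$. Since $h_{t+1}g_{t+1}\le A_t\le h_tg_t$, the sequence is nonincreasing, and (4) gives $A_{t+2}\le A_t/4$. Each scale occurs at most twice, so ii) follows from i) after enlarging $C$. □

For the AOPNL, take $z=(V(S_1),W(S_1),\dots,V(S_m),W(S_m))$. For fixed $m$, Dinkelbach's method is then exact after $\mathrm{poly}(\Gamma,\log H)$ iterations under any constraints. In particular, we may require copies of a product in several nests to be offered together. This covers the cross-nested logit model with a fixed number of nests and rational nest weights.

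Part i) also applies to other algorithms. Suppose a method for optimizing such a signomial over $X$ at least halves the optimality gap of its feasible incumbent at each step. The gap is a signomial with one more term, so the method is exact after $\mathrm{poly}(\Gamma,\log H)$ steps.

### 4.3. Worst-case instances

The first two examples explain why Algorithm 2 combines two kinds of steps. The third shows that integer totals and a bounded denominator ratio are not enough: the proofs must use the form of the attraction function.

**Proposition 4.**

*i) With zero tolerance and no time limit, the number of iterations of Algorithm 1 of [1] is unbounded on instances with two products, fixed integer weights and revenues, and $\Gamma=1$.*

*ii) Dinkelbach's method can take $2^n$ iterations on one unconstrained nest with $n+1$ products, $H=2^n$ and $\gamma=n2^n+1$.*

*iii) If $V^\gamma$ is replaced by an arbitrary increasing function of $V$, the method can take $2^n$ iterations with $H=2^n$ and $D_{\max}/D_{\min}\le2$.*

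*Proof.* All within-nest no-purchase weights are zero.

i) Let $V_0=1$. Nest 1 has one product with $(v,r)=(2,3)$ and parameter $\gamma<1$. Nest 2 has one product with $(v,r)=(1,2)$ and parameter $1$. Offering both is optimal, and $2-Z=(2-2^\gamma)/(2+2^\gamma)$.

The algorithm starts from $[Z,3]$ and tests the points $Z+(3-Z)2^{-t}$. While this point exceeds $2$, the value of $F$ is negative and the second product is omitted. Neither stopping rule applies during these steps, and their number tends to infinity as $\gamma\uparrow1$.

ii) Let $V_0=1$. One product has $(v,r)=(1,1)$. The others have revenue zero and weights $1,2,\dots,2^{n-1}$. Assortments containing the first product have $W=1$ and realize every $V\in\{1,\dots,2^n\}$. The other assortments have negative parametric value when $\lambda>0$.

Start from the full assortment. If the current total weight is $U\ge2$, then $\lambda=1/(U+U^{1-\gamma})$, and the next total weight maximizes

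$$V^{\gamma-1}(U+U^{1-\gamma}-V).$$

This expression is negative for $V>U$, equals $1$ at $V=U$, and exceeds $(U-1)^{\gamma-1}$ at $V=U-1$. For $1\le V\le U-2$ it is at most $U(U-2)^{\gamma-1}$, which is less than $(U-1)^{\gamma-1}$ by the choice of $\gamma$. The weight therefore decreases by one per iteration.

iii) Keep these products, and put $V_0=2H$ and $Z=1/(2H)$. Let $E_1=0$ and $E_V=\eta^{H+1-V}$ for $2\le V\le H$. Give the nest the attraction $(1-E_V)V/(1-ZV)$ for $V\ge1$, and zero for $V=0$. For small $\eta>0$, this is increasing and at most $2H$.

An assortment with $W=1$ has $ZD-N=E_V$. Write $D_V$ for its denominator. From weight $U\ge2$, the next iterate maximizes $E_UD_V/D_U-E_V$. For sufficiently small $\eta$, the maximizer is $V=U-1$. □

## 5. Conclusion

The decomposition by nests introduced in [1] supports an exact method that solves each nest polylogarithmically many times on average, whatever the dissimilarity parameters and within-nest constraints. The reason is that optimality gaps occupy few scales, although they admit no lower bound. The same property holds for signomials with a fixed number of variables and terms and bounded exponents, where it turns geometric convergence into polynomial exact termination.

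We have not optimized the exponents or tested the algorithm numerically. We leave open whether a polynomial bound holds for arbitrary real weights, and whether one holds for an unbounded number of nests sharing a capacity written in binary.

## Appendix A.

The following lemma is the classical auxiliary polynomial construction based on Siegel's lemma. It plays the role of the determinant argument in [5]. Distances are measured in the maximum norm.

**Lemma 1.** *Fix $d\ge1$, and let $b\ge2$ be an integer. Let $\phi$ be a holomorphic map from a neighborhood of the closed unit polydisc of $\mathbb C^{d-1}$ to $\mathbb C^d$. Suppose it is real at real points and bounded by $2^b$ on the polydisc. Then there is a nonzero integer polynomial $Q$, of degree $O(b^{d-1})$ and with coefficients bounded by $2^{O(b^d)}$, that vanishes at every integer point within distance $\eta=2^{-C_db^d}$ of $\phi([-\frac12,\frac12]^{d-1})$. All constants depend only on $d$.*

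*Proof.* Put $s=C_0b^{d-1}$, where $C_0$ is a large integer. Consider the polynomials of degree less than $s$ in each variable, with coefficients in $\{0,\dots,2^{sb}-1\}$. There are $2^{s^{d+1}b}=2^{C_0(sb)^d}$ of them.

The composition of any of them with $\phi$ is bounded by $2^{O(sb)}$ on the polydisc. By Cauchy's estimates, so are its Taylor coefficients at zero, which are real. For some $K=O(sb)$, the terms having an exponent at least $K$ contribute at most $1/8$ on $[-\frac12,\frac12]^{d-1}$.

Round the other $K^{d-1}$ coefficients down to multiples of $2^{-d-1}$. There are $2^{O((sb)^d)}$ possible outcomes, with an implied constant independent of $C_0$. For large $C_0$, two polynomials share an outcome. Their difference $Q$ satisfies

$$|Q\circ\phi|\le2^{d-1}2^{-d-1}+\tfrac28=\tfrac12\quad\text{on }[-\tfrac12,\tfrac12]^{d-1}.$$

Within distance one of the image, the gradient of $Q$ is bounded by $2^{O(sb)}$. For large $C_d$, we get $|Q|<1$ within distance $\eta$. At an integer point, this forces $Q=0$. □

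**Proof of Proposition 2.**

*Step 1: Localization.* Put $\bar\gamma=\max\{1,\gamma\}$. Since $\bar\gamma\log(\overline V/\underline V)\le b$, we can cover $[\underline V,\overline V]$ by $O(b)$ intervals $[a,a(1+1/(4\bar\gamma))]$ with $1\le a\le H$. It suffices to prove a bound of $O(b^6)$ on each.

Fix one interval, divide by $a^{\gamma-1}$ and rename the constant $c$. By Proposition 1 i), we may count the scales of

$$G(V,W)=c-(V/a)^{\gamma-1}(W-\lambda V)=(V/a)^{\gamma-1}\big(\psi(V)-W\big),$$

where $\psi(V)=\lambda V+c(V/a)^{1-\gamma}$.

Write $V(u)=a(1+u/(2\bar\gamma))$, so that the interval corresponds to $0\le u\le1/2$. For complex $|u|\le1$, we have $|(\gamma-1)\ln(V(u)/a)|\le1$. Hence $(V/a)^{\gamma-1}$ has modulus between $1/e$ and $e$.

At the integer points considered, $|W-\lambda V|\le H^2$. If $|c|>6H^2$, then $|G|$ lies between $|c|/2$ and $3|c|/2$ and has at most three scales. We may therefore assume $|c|\le6H^2$.

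*Step 2: Very small values lie on an algebraic curve.* The map $\phi(u)=(V(u),\psi(V(u)))$ is bounded by $18H^2$ on the unit disc. Lemma 1 gives a polynomial $Q(V,W)$ of degree $O(b)$, with integer coefficients bounded by $2^{O(b^2)}$, and a distance $\eta<1/2$ with $\log(1/\eta)=O(b^2)$.

Since $|G|\le9H^2$, the values with $|G|\ge\eta/e$ have $O(b^2)$ scales. Every remaining point satisfies $|\psi(V)-W|<\eta$, and hence $Q(V,W)=0$.

There are $O(b)$ values of $V$ for which $Q(V,\cdot)$ vanishes identically, and each gives at most one remaining point. At every other remaining point, some derivative $P=\partial_W^jQ$, with $j\ge0$, satisfies

$$P=0,\qquad P_W\ne0.\tag{5}$$

There are $O(b)$ choices of $j$. We fix one and show that it contributes $O(b^5)$ scales.

*Step 3: The derivative along the curve has few scales.* Each connected component of the set (5) is the graph of an analytic function of $V$, with derivative $-P_V/P_W$. Differentiating $G$ along this graph gives

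$$G'=(V/a)^{\gamma-1}\frac{R}{VP_W},\qquad R=VP_V+\big((1-\gamma)W+\gamma\lambda V\big)P_W.\tag{6}$$

At our integer points, $R$ is an integer combination of the three real numbers $1$, $\gamma$ and $\gamma\lambda$, with coefficients bounded by $2^{O(b^2)}$. Also, $1\le|VP_W|\le2^B$ for a fixed integer $B=O(b^2)$.

By (6), $2^B|G'|$ is within a constant factor of $2^t|R|$ for some integer $0\le t\le B$. The numbers $2^tR$ are again integer combinations of $1,\gamma,\gamma\lambda$ with coefficients bounded by $2^{O(b^2)}$. By Proposition 1 iv), $G'$ has $O(b^2)$ scales at these points.

*Step 4: From the derivative to the function.* Differentiating again gives

$$G''=(V/a)^{\gamma-1}\frac{R_2}{V^2P_W^3},$$

where $R_2$ is a real polynomial of degree $O(b)$.

The sign conditions of a fixed number of bivariate polynomials of degree $O(b)$ have $O(b^2)$ connected components in total [2]. Apply this to $P$, $P_W$, $R$, $R_2$ and the two linear functions bounding our interval. The set (5) splits over the interval into $O(b^2)$ points and arcs. On each arc, $G'$ is monotone and has constant sign.

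If $G'=0$ on an arc, then $G$ is constant there. Otherwise, fix a power of two $\sigma$ and consider the integer points of the arc with $\sigma\le|G'|<2\sigma$. By monotonicity, the same inequalities hold between any two of them. Their $V$-coordinates differ by between $1$ and $H$, so their $G$-values differ by between $\sigma$ and $2H\sigma$. By Proposition 1 iii), these values have $O(b)$ scales.

There are $O(b^2)$ arcs and $O(b^2)$ relevant values of $\sigma$. This gives the required $O(b^5)$ scales. □

## Appendix B.

We prove Theorem 3 i). The proof removes terms by division and differentiation, as in fewnomial theory [15], and lowers dimensions as in [17].

**Results used.** Call a set *$(\mathcal F,\Delta)$-tame*, where $\Delta\ge2$, if it is defined by a first-order formula over the reals with at most $\mathcal F$ variables, atoms, connectives and quantifiers in total. Each atom is either a sign condition on a real polynomial of degree at most $\Delta$, or the relation "$|t|\le1$ and $y=e^t$". The polynomial bounds for restricted Pfaffian sets [3, 4] and the parametrization lemma of [3] give the following statements, with $C$ depending only on $\mathcal F$.

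**(T1)** An $(\mathcal F,\Delta)$-tame set has at most $\Delta^C$ connected components.

**(T2)** Let $X\subseteq[0,1]^d$ be $(\mathcal F,\Delta)$-tame of dimension less than $d$. Let $r\ge1$ be an integer and $0<\epsilon\le1/2$. There are at most $(\Delta+r+\log(1/\epsilon))^C$ maps $\chi:(0,1)^{d-1}\to[0,1]^d$ of class $C^r$, with $|\partial^\nu\chi|\le\nu!$ for all $|\nu|\le r$, such that every point of $X$ is within $\epsilon$ of one of their images.

These bounds do not depend on the real coefficients in the formula. We also use two standard facts of o-minimality [9]. The boundary of a tame subset of $\mathbb R^d$ has dimension less than $d$. A function of one variable with a tame graph is, outside a finite set, continuously differentiable with a derivative of locally constant sign.

Let $b\ge\max\{2,\log H\}$ be an integer. Below, *few* means at most $b^{O(1)}$, and *tame* means $(O(1),b^{O(1)})$-tame. The constants depend only on $p$ and $J$.

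**Lemma 2.** *Let $X\subseteq[0,2H]^d$ be tame of dimension less than $d\le p$. There is $\eta_0\ge2^{-b^{O(1)}}$, depending only on $b$ and $d$, such that the integer points within $\eta_0$ of $X$ lie on the zero set of a nonzero polynomial of degree $b^{O(1)}$.*

*Proof.* Apply (T2) to $X/(2H)$ with $\epsilon=2^{-r}$. Cut the domain of each map into cubes of side $1/(2d)$. On a cube with center $u_0$, the Taylor polynomial $\tau$ of degree $r-1$ has error at most $d^r(4d)^{-r}\le2^{-r}$.

The Taylor coefficients are at most one in absolute value. So $\phi(u)=2H\tau(u_0+u/2)$ is bounded by $2^{b+d}$ on the unit polydisc, whatever $r$ is. Every point of $X$ is within $4H2^{-r}$ of one of the sets $\phi([-\frac12,\frac12]^{d-1})$.

Let $\eta$ be given by Lemma 1 for the bound $2^{b+d}$. Choose $r=b^{O(1)}$ with $4H2^{-r}\le\eta/2$, and put $\eta_0=\eta/2$. There are few maps $\phi$, and the product of their polynomials from Lemma 1 has the required properties. □

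**Proof of Theorem 3 i).** After fixing which coordinates are zero, we may work on the grid $\{1,\dots,H\}^p$. We prove the stronger claim that

$$G(z)=\sum_{j=1}^JP_j(z)z^{\alpha_j}\tag{7}$$

has few scales on the grid whenever the $P_j$ are real polynomials of degree at most $b$ and all exponents lie in $[-b,b]$. The theorem follows with $b=\lceil2\Gamma\log H\rceil$.

Replacing $b$ by a fixed power of itself, the claim also applies to degrees and exponents of size $b^{O(1)}$. We use induction on $J$.

*One term.* The polynomial $P_1$ has few monomials, each with integer values at most $2^{b^2}$ on the grid. By Proposition 1 iv), it has few scales. The factor $z^{\alpha_1}$ lies between $2^{-pb^2}$ and $2^{pb^2}$. Proposition 1 i) completes this case.

*Removing a term.* Let $J\ge2$. The grid points with $P_1=0$ are covered by induction. On $\Omega=\{z\in(\frac12,2H)^p:P_1(z)\ne0\}$, define

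$$g(z)=\frac{G(z)}{P_1(z)z^{\alpha_1}}=1+\sum_{j=2}^J\frac{P_j(z)}{P_1(z)}z^{\alpha_j-\alpha_1}.$$

By the one-term case, it suffices to show that $g$ has few scales at the grid points of $\Omega$.

The graph of each power $z^\alpha$ appearing here is tame over $\Omega$. Indeed, write $z_l=(e^{t_l})^{b+1}$ with $|t_l|\le1$. Choose a positive integer $B=b^{O(1)}$ with $B\ge(b+1)\|\alpha\|_1$. Then $z^\alpha=(e^t)^B$, where $Bt=(b+1)\sum_l\alpha_lt_l$ and $|t|\le1$.

A *stratum of dimension $d$* is specified by splitting the coordinates into free ones $u=(u_1,\dots,u_d)$ and dependent ones $y_1,\dots,y_{p-d}$, and choosing polynomials $Q_j(u,y_1,\dots,y_j)$ of degree $b^{O(1)}$. It is the set

$$Y=\{z\in\Omega:\ Q_j(z)=0\text{ and }\partial Q_j/\partial y_j\,(z)\ne0\text{ for all }j\}.$$

The set $Y$ is tame. By the implicit function theorem, it is a manifold with local coordinates $u$.

Let $\partial_l$ denote differentiation along $Y$ with respect to $u_l$. The constant term of $g$ disappears on differentiation, so

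$$\partial_lg=\frac{G_l}{P_1^2\,z_1\cdots z_p\,\prod_j\partial Q_j/\partial y_j}.$$

Here $G_l$ has the form (7) with $J-1$ terms, and its degrees and exponents have size $b^{O(1)}$. The denominator does not vanish on $Y$. By the induction hypothesis and Proposition 1 i),

$$\text{each }\partial_lg\text{ has few scales at the grid points of }Y.\tag{8}$$

*Lowering the dimension.* We now show, by a second induction on $d$, that $g$ has few scales at the grid points of every stratum. The case $d=p$, where $Y=\Omega$, completes the proof.

If $d=0$, the number of points of $Y$ is at most the product of the degrees of the $Q_j$. Suppose $d\ge1$. Let $\epsilon\le1/(2pH)$ be a positive number with $\log(1/\epsilon)=b^{O(1)}$, to be fixed in Case 3. For a grid point $z\in Y$ with $g(z)\ne0$, put $\mu(z)=\max_l|\partial_lg(z)|$. There are three cases.

*Case 1: $\epsilon|g|<\mu\le|g|/\epsilon$.* The scale of $g$ differs from that of $\mu$ by $O(\log(1/\epsilon))$. By (8), these points contribute few scales.

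*Case 2: $\mu\le\epsilon|g|$.* Let $Y_0$ be the tame set of all real points of $Y$ satisfying this inequality and $g\ne0$. For each $t\in g(Y_0)$, select a point $z(t)\in Y_0$ with $g(z(t))=t$. Do this one coordinate at a time, taking the midpoint of the leftmost connected component of the possible values. This rule has a first-order description of bounded length, so the graph of $z(t)$ is tame.

The finite set where some coordinate fails to be continuously differentiable, with a derivative of locally constant sign, is also tame. By (T1), $g(Y_0)$ splits into few points and few intervals on which all coordinates are continuously differentiable and monotone. On such an interval,

$$1=\sum_l\partial_lg(z(t))\,u_l'(t)\le\epsilon|t|\sum_l|u_l'(t)|.$$

Each $u_l$ has total variation at most $2H$. Dividing by $|t|$ and integrating shows that $\ln|t|$ varies by at most $2dH\epsilon\le1$. Each interval contributes at most three scales.

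*Case 3: $|g|<\epsilon\mu$.* By (8), these grid points lie in few sets of the form

$$Y_{l,\sigma}=\{z\in Y:\ |\partial_lg(z)|\ge\sigma,\ |g(z)|\le2\epsilon\sigma\},$$

where $\sigma$ is a power of two. These sets are tame, with bounds independent of $\sigma$ and $\epsilon$, since both occur only as coefficients. Let $U\subseteq[0,2H]^d$ be the projection of one such set onto the free coordinates.

Fix all free coordinates except $u_l$. By (T1), the resulting slice of $Y_{l,\sigma}$ has at most $K$ components, where $K=b^{O(1)}$ does not depend on $\sigma$, $\epsilon$ or the slice. Each component is a point or an arc parametrized by $u_l$. Along an arc, $|dg/du_l|\ge\sigma$ and $|g|\le2\epsilon\sigma$, so $u_l$ varies by at most $4\epsilon$.

Every line in direction $l$ therefore meets $U$ in a set of length at most $4K\epsilon$. Choose $\epsilon$ so that $4K\epsilon<\eta_0$. Every point of $U$ is then within $\eta_0$ of the boundary of $U$, which is tame and has dimension less than $d$. By Lemma 2, the integer points of $U$ satisfy $Q(u)=0$ for a nonzero polynomial $Q$ of degree $b^{O(1)}$.

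At such a point, take a nonvanishing partial derivative of $Q$ of least order. Its order is at least one. So some partial derivative $\widetilde Q$ of $Q$, possibly $Q$ itself, satisfies $\widetilde Q=0$ and $\partial\widetilde Q/\partial u_k\ne0$ at that point for some $k$. Make $u_k$ the first dependent coordinate, with equation $\widetilde Q=0$. This defines a stratum of dimension $d-1$ containing the original grid point.

There are few choices of $(l,\sigma,\widetilde Q,k)$. The points of Case 3 thus lie in few strata of dimension $d-1$, and they contribute few scales by induction.

The two inductions have depths at most $J$ and $p$. All exponents implicit in the word "few" therefore depend only on $J$ and $p$. □
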